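# One LQR Competes with Recursively Feasible Clairvoyant Control under Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) tailors its feedback to a model of the disturbances. We bound what such a model, or even exact knowledge of future disturbances, can contribute to constraint satisfaction. We consider linear time-varying systems with $n$ measured states, $m$ inputs, horizon $T$, and bounded two-sided polytopic constraints. The benchmark is a clairvoyant controller that must keep the disturbance-free problem feasible at every step. We prove that one linear quadratic regulator (LQR), whose weights depend only on the dynamics and constraints, matches the benchmark's peak constraint usage within a factor $O(m+n\min\{n,\log(1+T)\})$ on every disturbance sequence. No causal controller can guarantee a factor below $n+1$ when $T\ge n$. For stabilizable time-invariant systems over an infinite horizon, a convex program yields a static gain with factor $6(n+m)^2$, and order $n^2$ is unavoidable for static gains. For nonlinear systems, a local version holds for a design that uses no Hessian bound.

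## I. Introduction

A robot that operates near its limits needs feedback that absorbs disturbances without exhausting its safety margins. The designer usually knows the nominal dynamics and the limits well. The size, direction, and temporal structure of the disturbances are much harder to specify.

Disturbance-feedback MPC [1], or system level synthesis [2], optimizes an affine policy for a given disturbance set. Leeman, Köhler, and Zeilinger [3] develop a recursively feasible version for nonlinear systems. Its guarantees require a bound on the disturbances and on the linearization error, and its feedback update costs $O(T^2)$ operations [4]. For rapid deployment, the rocket-landing implementation in [3] sets the Hessian bound to zero. A recent GPU implementation [5] also omits the linearization error. This raises a basic question: *how much is lost if the feedback is designed with no description of the uncertainty at all?*

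Classical results on affine policies assume a known uncertainty set. Such policies are optimal for a class of scalar systems [6] and admit approximation bounds in two-stage problems [7], while nonlinear feedback can be strictly better [8]. Competitive control compares a causal controller with a clairvoyant one [9], [10], but it treats quadratic costs, and the ratio depends on the system matrices. Its constrained variants [11], [12] and work on preview for safety [13] again prescribe a disturbance set. Regret bounds against general policy classes [14] concern cumulative costs. To our knowledge, no published result bounds the competitive ratio for hard constraints in terms of the dimensions alone.

**Contribution**: We give such a bound for bounded two-sided constraints, against a clairvoyant controller that keeps the disturbance-free problem feasible. This benchmark is at least as strong as any robust causal design whose model allows the disturbance to stop (Prop. 1).

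- For linear time-varying (LTV) systems, a single LQR attains the ratio $O(m+n\min\{n,\log(1+T)\})$ (Thm. 1). No stability, controllability, or conditioning assumption is needed. Its weights come from a fixed-point argument. An explicit algorithm attains the same order with an average of LQRs (Prop. 4).
- For stabilizable time-invariant systems, determinant maximization gives a static LQR gain with ratio $6(n+m)^2$ (Thm. 2).
- For nonlinear systems near a strictly feasible nominal trajectory, the LTV ratio at most doubles, provided that the benchmark uses a sufficiently small part of the margins (Thm. 3).
- In the worst case, every causal controller has ratio at least $n+1$ for $T\ge n$, and every static gain has infinite-horizon ratio at least $n^2/6$ (Thm. 4). For $m\le n\le T$, Theorem 1 is therefore optimal among all causal controllers up to a factor $O(\log(1+T))$. For $m\le n$, Theorem 2 has the optimal order among static gains.

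The proof has two main ingredients. Feasibility of the disturbance-free problem limits how far any input can be from the LQR input (Prop. 2). The accumulated effect of these deviations is controlled by a time-varying counterpart of the peak-gain bounds in [15], [16] (Prop. 3). We borrow the reweighting of least-squares solutions from oblivious routing [17], where the localization theorem of [18] plays the role of Proposition 3.

**Notation**: We write $(a,b)$ for vertical and $[a,b]$ for horizontal concatenation. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Bold letters denote sequences over time. Absolute values and inequalities of vectors are componentwise, and $e_i$ is the $i$th unit vector.

## II. Problem Setup

Let $n,m,T\ge1$ and
$$x_{k+1}=A_kx_k+B_ku_k+d_k,\qquad k=0,\dots,T-1,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, and arbitrary disturbance $d_k\in\mathbb R^n$. Put $y_k=(x_k,u_k)$ for $k<T$ and $y_T=x_T$. The constraints are
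$$\|C_ky_k\|_\infty\le1,\qquad k=0,\dots,T.\tag{2}$$

**Assumption 1.** Each $C_k$ has full column rank, that is, the constraint sets are bounded.

In tube MPC, (1) describes the deviation from a nominal trajectory. Linear feedback and symmetric disturbance sets produce symmetric tubes, for which any linear constraint with positive slack takes the form (2).

The rows of $C_k$ are $c_i^\top$, $i\in\mathcal I_k$, with disjoint index sets and $p$ rows in total. For $i\in\mathcal I_k$, write $c_i(\mathbf y)=c_i^\top y_k$. The *peak usage* of a trajectory is $J(\mathbf y)=\max_i|c_i(\mathbf y)|$.

A trajectory is *undisturbed* if it obeys (1) with zero disturbance. Define
$$V_k(y)=\min\Big\{\max_{l\ge k}\|C_l\bar y_l\|_\infty:\ \bar y_k=y,\ (\bar y_l)_{l\ge k}\text{ undisturbed}\Big\}.$$
Thus $V_k(y)\le1$ means that the nominal MPC problem is feasible from $y$. The benchmark is
$$\mathrm{OPT}(x_0,\mathbf d)=\min_{\mathbf u}\ \max_kV_k(y_k)\quad\text{subject to (1)},\tag{3}$$
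where $\mathbf u$ may depend on all of $\mathbf d$. Both minima are linear programs, and both $V_k$ and $\mathrm{OPT}$ are seminorms.

A controller is *causal* if $u_k$ is a function of $x_0,\dots,x_k$. It is *$\gamma$-competitive* if its trajectory satisfies
$$J(\mathbf y)\le\gamma\,\mathrm{OPT}(x_0,\mathbf d)\qquad\text{for all }x_0,\mathbf d.$$

**Proposition 1.**

(i) Suppose the constraints are control invariant: every $y_k$ satisfying (2), $k<T$, has an undisturbed successor satisfying (2). Then $\mathrm{OPT}=\min_{\mathbf u}J$, the unrestricted clairvoyant optimum.

(ii) Let $\mathcal D$ be a set of disturbance sequences that contains $(d_0,\dots,d_{k-1},0,\dots,0)$ for every $\mathbf d\in\mathcal D$ and every $k\ge0$. If some causal controller satisfies (2) from $x_0$ for all $\mathbf d\in\mathcal D$, then $\mathrm{OPT}(x_0,\mathbf d)\le1$ on $\mathcal D$.

*Proof.* In (i), invariance and homogeneity give $V_k(y)=\|C_ky\|_\infty$. In (ii), stopping the disturbance at time $k$ does not change $y_k$. The controller then produces an undisturbed continuation satisfying (2), so $V_k(y_k)\le1$. ∎

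Consequently, a $\gamma$-competitive controller is safe for $(x_0,\mathcal D)/\gamma$ whenever any causal controller is safe for $(x_0,\mathcal D)$. This holds simultaneously for all models as in (ii), including boxes, ellipsoids, and energy or sparsity budgets centered at zero.

## III. Robust Predictions with a Constraint-Weighted LQR

Section III-A defines the controller. Section III-B bounds its usage of each constraint without reference to a disturbance set.

### A. Weighted Riccati recursion

Choose weights $\lambda_i>0$ with $\sum_i\lambda_i=1$, and consider the cost $\sum_i\lambda_ic_i(\mathbf y)^2$. With $\Lambda_k=\mathrm{diag}(\lambda_i)_{i\in\mathcal I_k}$, set
$$P_T=C_T^\top\Lambda_TC_T,\qquad \Theta_k=C_k^\top\Lambda_kC_k+[A_k,B_k]^\top P_{k+1}[A_k,B_k].$$
Assumption 1 gives $\Theta_k\succ0$. Completing the square defines $P_k\succ0$, $R_k\succ0$, and $K_k$ through
$$y^\top\Theta_ky=x^\top P_kx+\|\xi_k(y)\|_2^2,\qquad \xi_k(y)=R_k^{1/2}(u-K_kx).\tag{4}$$
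We call $u_k=K_kx_k$ the *$\lambda$-LQR*. Summing (4) and polarizing shows that any two undisturbed trajectories on $\{s,\dots,T\}$ satisfy
$$\sum_{k=s}^T\sum_{i\in\mathcal I_k}\lambda_ic_i(\mathbf y)c_i(\mathbf y')=x_s^\top P_sx_s'+\sum_{k=s}^{T-1}\xi_k(y_k)^\top\xi_k(y_k').\tag{5}$$

An undisturbed trajectory with $x_0=0$ is a linear function of the values $\eta_j=\xi_j(y_j)$, which can be chosen freely. Define $g_{ij}\in\mathbb R^m$ by
$$c_i(\mathbf y)=\sum_{j=0}^{T-1}g_{ij}^\top\eta_j.\tag{6}$$
Note that $g_{ij}=0$ for $i\in\mathcal I_k$ and $j>k$.

### B. A certificate for each constraint

Define
$$\beta_j=\sum_i\lambda_i\|g_{ij}\|_2,\qquad r_i(\lambda)=\sum_j\|g_{ij}\|_2\,\beta_j.\tag{7}$$

**Proposition 2.** For every $j<T$ and every $y$, we have $\|\xi_j(y)\|_2\le\beta_jV_j(y)$. For every $x_0$, $\mathbf d$, and $i$, the $\lambda$-LQR satisfies
$$|c_i(\mathbf y)|\le(1+r_i(\lambda))\,\mathrm{OPT}(x_0,\mathbf d).$$

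*Proof.* Let $\bar{\mathbf y}$ attain $V_j(y)$. Let $\mathbf y'$ be the response (6) to $\eta_j=\eta$, with all other $\eta_k$ equal to zero. Since $x_j'=0$, identity (5) with $s=j$ gives
$$\xi_j(y)^\top\eta=\sum_{k\ge j}\sum_{i\in\mathcal I_k}\lambda_ic_i(\bar{\mathbf y})\,g_{ij}^\top\eta\le V_j(y)\,\beta_j\|\eta\|_2.$$
This proves the first claim.

Now let $\mathbf y^\star$ attain (3), and let $\mathbf y$ be the LQR trajectory for the same $x_0$ and $\mathbf d$. The difference $\mathbf y^\star-\mathbf y$ is undisturbed and has zero initial state. Since $\xi_j(y_j)=0$, equation (6) yields
$$c_i(\mathbf y)=c_i(\mathbf y^\star)-\sum_jg_{ij}^\top\xi_j(y_j^\star).$$
Finally, $|c_i(\mathbf y^\star)|\le\mathrm{OPT}$ and $\|\xi_j(y_j^\star)\|_2\le\beta_j\mathrm{OPT}$. ∎

Evaluating (7) requires neither $V_k$ nor an invariant set.

## IV. Theoretical Analysis

We now choose weights that make all $r_i$ small. We treat time-varying, time-invariant, and nonlinear systems in turn.

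### A. Time-varying systems

Let
$$\Gamma=\sqrt m+\min\Big\{2n,\ \sqrt{2n\ln(1+T)}\Big\},\qquad \gamma=\Gamma^2+2.\tag{8}$$

**Proposition 3.** Let $G$ have blocks $G_{kj}$, $0\le k\le T$, $0\le j<T$, each with $m$ columns, and let $G_{kj}=0$ for $k<j$. Suppose that $\|G\|_2\le1$ and that each submatrix $H_s=(G_{kj})_{k\ge s>j}$ has rank at most $n$. Then the matrix with entries $M_{kj}=\|G_{kj}\|_F$ satisfies $\|M\|_2\le\Gamma$.

*Proof.* In the time-invariant case, one splits each impulse-response coefficient at half its delay [15], [16]. Here the splitting time is selected by two clocks built from the test vectors of $M$. See Appendix A. ∎

**Theorem 1.** Under Assumption 1, there are weights $\lambda$, depending only on the matrices $A_k,B_k,C_k$, for which the $\lambda$-LQR is $\gamma$-competitive, with $\gamma$ from (8). In particular, $\gamma\le(\sqrt m+2n)^2+2$ for every horizon.

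*Proof.* Fix any positive weights summing to one. Let $G_{kj}$ have rows $\sqrt{\lambda_i}\,g_{ij}^\top$, $i\in\mathcal I_k$. By (5) with $s=0$, we have $G^\top G=I$. The values $\eta_j$, $j<s$, influence times $k\ge s$ only through $x_s$, so $\operatorname{rank}H_s\le n$. Proposition 3 therefore applies.

The vector $a$ with $a_k^2=\sum_{i\in\mathcal I_k}\lambda_i$, $a_k>0$, has unit norm. Cauchy–Schwarz gives $\beta_j\le\sum_ka_kM_{kj}$. Hence
$$\bar r(\lambda):=\sum_i\lambda_ir_i(\lambda)=\sum_j\beta_j^2\le\|M^\top a\|_2^2\le\Gamma^2.\tag{9}$$
Also $\bar r(\lambda)>0$, because $G\ne0$.

It remains to pass from this average to a maximum. Put $\varepsilon=1/(1+\Gamma^2)$. The map
$$\lambda_i\ \longmapsto\ (1-\varepsilon)\frac{\lambda_ir_i(\lambda)}{\bar r(\lambda)}+\frac{\varepsilon}{p}$$
is continuous and sends the compact convex set $\{\lambda:\lambda_i\ge\varepsilon/p,\ \sum_i\lambda_i=1\}$ into itself. By Brouwer's theorem it has a fixed point. At that point,
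$$r_i\le\frac{\bar r}{1-\varepsilon}\le\Gamma^2+1\qquad\text{for all }i.$$
Proposition 2 completes the proof. ∎

**Remark 1 (Nominal MPC).** Stopping the disturbance at time $k$ cannot increase $\mathrm{OPT}$: follow $\mathbf y^\star$ until time $k$, and then use the continuation that attains $V_k(y_k^\star)$. Hence, if $\mathrm{OPT}\le1/\gamma$, every undisturbed LQR prediction along the closed loop satisfies (2). Shrinking-horizon nominal MPC with the cost from Theorem 1 then coincides with the LQR. It is recursively feasible and safe without any constraint tightening.

### B. Time-invariant systems

Let $A,B,C$ be constant and $T=\infty$. Minima and maxima in Section II become infima and suprema, and $p$ now denotes the number of rows of $C$. With $\Lambda=\mathrm{diag}(\lambda)$, consider the convex program
$$\begin{aligned}\max_{\lambda,\;P\succeq0}\quad&\log\det\Theta\\ \text{s.t.}\quad&\Theta=C^\top\Lambda C+[A,B]^\top P[A,B]\succeq\mathrm{diag}(P,0),\\ &\textstyle\sum_i\lambda_i=1,\qquad\lambda_i\ge1/(2p).\end{aligned}\tag{10}$$

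**Theorem 2.** Let $(A,B)$ be stabilizable and let $C$ have full column rank. Then (10) has a solution. For any optimal $\lambda$, the static LQR gain with stage cost $y^\top C^\top\Lambda Cy$ is stabilizing and $6(n+m)^2$-competitive.

*Proof.* As in D-optimal design [19], the optimality conditions bound the contribution of each row separately. See Appendix B. ∎

Bryson's rule [20] weights the normalized limits equally. Program (10) is an alternative tuning rule with a worst-case guarantee.

### C. Nonlinear systems

Consider $\hat x_{k+1}=f(\hat x_k,\hat u_k)+d_k$ with bounded polytopic stage and terminal constraints. Let $z_{k+1}=f(z_k,v_k)$ be a strictly feasible nominal trajectory, and let $A_k,B_k$ be the Jacobians along it. The deviations $x_k=\hat x_k-z_k$ and $u_k=\hat u_k-v_k$ satisfy
$$x_{k+1}=A_kx_k+B_ku_k+\delta_k(y_k)+d_k,\tag{11}$$
where $\delta_k$ is the linearization error.

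The rows of $C_k$ are the constraint normals divided by their nominal slacks. For $k<T$, we add the rows of $I/\tau_k$ for chosen radii $\tau_k>0$. Then (2) implies the original constraints and $\|y_k\|_\infty\le\tau_k$.

**Assumption 2.** There is $\mu\in\mathbb R^n_{\ge0}$ such that $|\delta_k(y)|\le\mu\|y\|_\infty^2$ whenever $\|C_ky\|_\infty\le1$.

Taylor's theorem gives this for twice continuously differentiable $f$. Define
$$\mathcal D_\mu=\{\mathbf d:|d_k|\le\mu\tau_k^2\text{ for all }k\},\qquad \kappa=\max_{\mathbf d\in\mathcal D_\mu}\mathrm{OPT}(0,\mathbf d).$$

Call $(x_0,\mathbf d)$ *$\rho$-tolerable* if some clairvoyant input produces a trajectory $\mathbf y^\star$ of (11) with the following property. From every $y_k^\star$, the nonlinear system (11) with zero disturbance has a continuation with $\|C_l\bar y_l\|_\infty\le\rho$ for all $l\ge k$.

**Theorem 3.** Let Assumption 2 hold, and apply $\hat u_k=v_k+K_k(\hat x_k-z_k)$ with the gains from Theorem 1. If $(x_0,\mathbf d)$ is $\rho$-tolerable, $2\gamma\rho\le1$, and $5\gamma^2\kappa\rho\le1$, then the nonlinear closed loop satisfies $J(\mathbf y)\le2\gamma\rho$. In particular, it satisfies the original constraints.

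*Proof.* If $\|C_ky\|_\infty\le\theta\le1$, then $|\delta_k(y)|\le\theta^2\mu\tau_k^2$.

Fix $k$. The continuation from $y_k^\star$ is a trajectory of (1) driven by its linearization errors. Padded with zeros before time $k$, these errors lie in $\rho^2\mathcal D_\mu$. The linear LQR response to them from $x_0=0$ vanishes through time $k$, and its peak usage is at most $\gamma\kappa\rho^2$. Subtracting this response from the continuation shows that
$$V_k(y_k^\star)\le\rho+\gamma\kappa\rho^2.$$
The linearization errors along $\mathbf y^\star$ also lie in $\rho^2\mathcal D_\mu$. The triangle inequality for $\mathrm{OPT}$ thus gives
$$\mathrm{OPT}(x_0,\mathbf d)\le\rho+(\gamma+1)\kappa\rho^2.$$

Suppose inductively that the closed loop satisfies $\|C_ly_l\|_\infty\le2\gamma\rho$ for all $l<k$. Through time $k$, it coincides with the linear closed loop under $\mathbf d+\mathbf d'$ for some $\mathbf d'\in4\gamma^2\rho^2\mathcal D_\mu$. Theorem 1 and $\gamma+1\le\gamma^2$ yield
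$$\|C_ky_k\|_\infty\le\gamma\big(\rho+(4\gamma^2+\gamma+1)\kappa\rho^2\big)\le2\gamma\rho.\qquad∎$$

**Remark 2 (Relation to [3]).** The gains do not depend on $\mu$, which enters only the range of validity. Suppose the robust MPC problem of [3] is feasible for this nominal trajectory and these radii, with auxiliary trajectory $\boldsymbol\psi=0$ and error bounds of at least $\mu\tau_k^2$. Proposition 1(ii) then gives $\kappa\le1$. Theorem 3 therefore covers all $\rho\le1/(5\gamma^2)$, a threshold bounded below independently of the horizon.

## V. Implementation via Reweighting

The fixed point in Theorem 1 is an existence statement, and we do not prove that iterating its map converges. Any candidate can be checked with (7). Algorithm 1 has a guaranteed iteration count, but it returns an average of LQRs. It adapts the multiplicative-weights scheme of [17].

> **Algorithm 1: Disturbance feedback from reweighted LQRs**
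>
> **Inputs:** $A_k,B_k,C_k$. Set $W=\Gamma\sqrt{2p}$, $N=\lceil W\ln(p)/\Gamma^2\rceil$, and $q_i=1$ for all $i$.
>
> **For $t=1,\dots,N$:**
> 1. Set $\lambda_i^t=q_i/(2\sum_lq_l)+1/(2p)$.
> 2. Compute the $\lambda^t$-LQR and $r_i^t=r_i(\lambda^t)$.
> 3. Update $q_i\leftarrow q_i(1+r_i^t/W)$.
>
> **Online:** Reconstruct the past disturbances from (1). Simulate the $N$ LQR loops from $x_0$ under these disturbances, and apply the mean of their inputs.

**Proposition 4.** Under Assumption 1, Algorithm 1 defines a causal linear controller for (1) that is $5\gamma$-competitive.

*Proof.* Each row of $G$ has norm at most one. Cauchy–Schwarz and (9) therefore give $r_i^t\le\Gamma/\sqrt{\lambda_i^t}\le W$. Since $q_i/\sum_lq_l\le2\lambda_i^t$, bound (9) also shows that each round multiplies $\sum_iq_i$ by at most $1+2\Gamma^2/W$. Using $2^\theta\le1+\theta$ on $[0,1]$, the final values satisfy
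$$2^{\sum_tr_i^t/W}\le q_i\le p\exp(2N\Gamma^2/W).$$
Thus $N^{-1}\sum_tr_i^t\le3\Gamma^2/\ln2<5\Gamma^2$. The plant trajectory is the mean of the simulated trajectories, so Proposition 2 gives the claim. ∎

**Remark 3 (Computational cost).** For fixed stage dimensions, the gains for given weights cost $O(T)$ operations, and the certificate (7) costs $O(T^2)$. Neither has to be recomputed when the disturbance model changes.

## VI. Worst-Case Examples

Two single-input systems show that the dependence on $n$ cannot be removed.

**Theorem 4.** For every $n\ge1$, there are controllable time-invariant systems with $m=1$, satisfying Assumption 1, with the following properties.

(a) For the first system, the constraints are control invariant, and every causal controller has competitive ratio at least $n+1$ whenever $T\ge n$.

(b) For the second system and $T=\infty$, every static feedback $u=Kx$ has competitive ratio at least $n^2/6$.

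### A. A delay line: proof of Theorem 4(a)

Write $x^{(s)}$ for the components of the state. Take $x^+=(u,x^{(1)},\dots,x^{(n-1)})+d$ with the constraint $\|y\|_1\le1$. This has the form (2), with all sign vectors as rows. It is control invariant, because the next input can be zero.

Start from $x_0=0$. Given the controller's input $u_k$, choose $\sigma_k\in\{-1,1\}$ with $\sigma_ku_k\ge0$. Set $d_k=\sigma_ke_1$ for $k<n-1$, set $d_{n-1}=2\sigma_{n-1}e_1$, and set $d_k=0$ afterwards. Then $\|x_n\|_1\ge n+1$.

The clairvoyant controller applies $-\sigma_k$ for $k<n$ and zero afterwards. Its state is zero before time $n$ and has $1$-norm at most one from then on. By Proposition 1(i), $\mathrm{OPT}\le1$. ∎

### B. Separated unstable modes: proof of Theorem 4(b)

Let $a_s=100^{-s}$ for $s=1,\dots,n$. Take $A=\mathrm{diag}(1+a_s)$, $B=-(a_1,\dots,a_n)$, and $C=I$. This pair is controllable, since the eigenvalues are distinct and $B$ has no zero entry.

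Suppose $K$ has a finite ratio $\gamma_K$. By controllability, $\mathrm{OPT}(x_0,0)<\infty$ for every $x_0$, so all undisturbed closed-loop trajectories are bounded. Hence $K\ne0$, and $\chi(z)=\det(zI-A-BK)$ is positive for real $z>1$. Write $K_s$ for the entries of $K$ and $\|K\|_1=\sum_s|K_s|$.

**1) A feasible state with large feedback.** For any inputs with $|u_t|\le1$, the formula
$$x_k^{(s)}=\sum_{t\ge0}a_s(1+a_s)^{-t-1}u_{k+t}$$
defines an undisturbed trajectory. It satisfies (2), because the coefficients are positive and sum to one. Choose $u_t=\operatorname{sign}K_s$ for $10^{2s-1}\le t<10^{2s+1}$, and $u_t=0$ elsewhere. In $x_0^{(s)}$, the $s$th window has total weight
$$(1+a_s)^{-10^{2s-1}}-(1+a_s)^{-10^{2s+1}}\ge0.9-\tfrac1{11}>0.8.$$
The initial state $\bar x$ of this trajectory therefore satisfies $V((\bar x,0))\le1$ and $K\bar x\ge0.6\|K\|_1$.

**2) A bad disturbance.** For signs $\sigma_k$, set $x_0=\sigma_0\bar x$ and $d_k=\sigma_{k+1}\bar x-\sigma_kA\bar x$. The zero input produces the states $\sigma_k\bar x$, so $\mathrm{OPT}\le1$. Under the feedback, $\tilde x_k=x_k-\sigma_k\bar x$ satisfies
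$$\tilde x_0=0,\qquad \tilde x_{k+1}=A\tilde x_k+Bu_k,\qquad u_k=K\tilde x_k+\sigma_kK\bar x.$$
Thus $u_k=K\bar x\sum_{t\le k}h_t\sigma_{k-t}$, where $\sum_{t\ge0}h_tz^{-t}=1/D(z)$ for $z>1$ and
$$D(z)=1+\sum_l\frac{K_la_l}{z-1-a_l}=\frac{\chi(z)}{\det(zI-A)}.$$
Choosing the signs and letting $k\to\infty$ gives
$$\gamma_K\ge0.6\,\|K\|_1\sum_t|h_t|.\tag{12}$$

**3) A lower bound on the impulse response.** Since $\chi>0$ on $(1,\infty)$, the numbers $D(1+2a_s)$ and $D(1+a_s/2)$ have opposite signs. Therefore
$$|D(1+2a_s)|\le|D(1+2a_s)-D(1+a_s/2)|\le\sum_l|K_l|\,\varphi(a_s/a_l),$$
where $\varphi(\theta)=3\theta/|(2\theta-1)(\theta-2)|$. We have $\varphi(1)=3$, $\varphi(\theta)=\varphi(1/\theta)$, and $\varphi(\theta)\le2\theta$ for $0<\theta\le0.01$. Summing over $s$ gives
$$\sum_s|D(1+2a_s)|\le\big(3+\tfrac4{99}\big)\|K\|_1\le3.6\|K\|_1.$$

The total variation of $1/D$ on $(1,\infty)$ is at most $\sum_t|h_t|$. The function $1/D$ vanishes at the left endpoint of each of the disjoint intervals $[1+a_s,1+2a_s]$. By Cauchy–Schwarz,
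$$\sum_t|h_t|\ge\sum_s\frac1{|D(1+2a_s)|}\ge\frac{n^2}{3.6\|K\|_1}.$$
Together with (12), this gives $\gamma_K\ge n^2/6$. ∎

### C. Both restrictions on the problem are needed

Consider $x^+=u+d$ with $x_0=0$ and $|u|\le1$. Under $|x|\le\epsilon$, an unrestricted clairvoyant controller cancels every $|d|\le1$, whereas any causal controller can be forced to usage $1/\epsilon$. Thus $V_k$ in (3) cannot in general be replaced by the instantaneous usage.

Now impose the asymmetric constraint $-\epsilon\le x\le1$, with usage $\max\{x,-x/\epsilon,|u|\}$. A controller with a finite ratio must choose $u_0=0$, since $\mathrm{OPT}(0,0)=0$. The single disturbance $d_0=-1$ then gives it usage $1/\epsilon$. The clairvoyant input $u_0=1$ keeps the nominal problem feasible and has usage one. No bound in terms of the dimensions therefore holds for asymmetric margins.

## VII. Conclusion

For linear systems with bounded two-sided constraints, one suitably weighted LQR matches every recursively feasible clairvoyant controller up to a factor that depends only on the dimensions. The same factor limits the additional disturbance size that a robust causal design can tolerate, for any model that allows the disturbance to stop. The factor is a worst-case bound and can be large, so optimizing the feedback as in [3] remains valuable when an accurate model is available.

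The order $n^2$ is sharp for static gains. For general causal controllers with $m\le n$, the best horizon-independent ratio lies between $n+1$ and $O(n^2)$, and its exact order remains open. The nonlinear guarantee is local and concerns a fixed nominal trajectory.

## Appendix

### A. Proof of Proposition 3

Since $M$ is nonnegative, it suffices to bound $a^\top Mb$ for unit vectors $a,b$ with positive entries. Each diagonal block has $m$ columns and spectral norm at most one, so the diagonal contributes at most $\sqrt m$. We bound the remaining sum
$$S=\sum_{k>j}a_kb_jM_{kj}$$
in two ways.

**1) The bound $S\le2n$.** Partition $[0,1)$ into consecutive intervals of lengths $a_0^2,\dots,a_T^2$. Let $k(\alpha)$ be the index of the interval containing $\alpha$. Define $j(\omega)$ in the same way from $b_0^2,\dots,b_{T-1}^2$. Both functions are nondecreasing. Writing the sum as a double integral and substituting $\omega=\theta-\alpha$ gives
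$$S=\int_0^2\int_{\mathcal A_\theta}\frac{M_{k(\alpha),\,j(\theta-\alpha)}}{a_{k(\alpha)}\,b_{j(\theta-\alpha)}}\,d\alpha\,d\theta,$$
where $\mathcal A_\theta$ consists of all $\alpha\in[0,1)$ with $\theta-\alpha\in[0,1)$ and $k(\alpha)>j(\theta-\alpha)$.

Fix $\theta$ with $\mathcal A_\theta\ne\emptyset$, and take $\alpha,\alpha'\in\mathcal A_\theta$.

- If $\alpha\le\alpha'$, then $j(\theta-\alpha')\le j(\theta-\alpha)<k(\alpha)$.
- If $\alpha>\alpha'$, then $j(\theta-\alpha')<k(\alpha')\le k(\alpha)$.

Hence all blocks in the inner integral belong to the single matrix $H_s$ with $s=\min_{\alpha\in\mathcal A_\theta}k(\alpha)$.

This matrix has at most $n$ nonzero singular values, each at most one. Its singular value decomposition gives $H_s=YZ^\top$ with $\|Y\|_F^2=\|Z\|_F^2\le n$. For the corresponding row blocks, $M_{kj}\le\|Y_k\|_F\|Z_j\|_F$. The set where $k(\alpha)=k$ has length $a_k^2$, so
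$$\int_{\mathcal A_\theta}\frac{\|Y_{k(\alpha)}\|_F^2}{a_{k(\alpha)}^2}\,d\alpha\le\sum_{k\ge s}\|Y_k\|_F^2\le n.$$
The same estimate holds for $Z$ and $b$. By Cauchy–Schwarz, the inner integral in $S$ is at most $n$. Integrating over $\theta$ gives $S\le2n$.

**2) The bound $S^2\le2n\ln(1+T)$.** For $k>j$, define
$$L_{kj}=\sum_{s=j+1}^k(a_s^2+b_{s-1}^2).$$
Since $\|H_s\|_F^2\le n$,
$$\sum_{k>j}L_{kj}M_{kj}^2=\sum_{s=1}^T(a_s^2+b_{s-1}^2)\|H_s\|_F^2\le2n.$$
For fixed $j$, we have $L_{kj}\ge b_j^2+a_{j+1}^2+\dots+a_k^2$. Comparison with an integral gives
$$\sum_{k:\,k>j}\frac{a_k^2}{L_{kj}}\le\int_{b_j^2}^{b_j^2+1}\frac{dt}{t}=\ln(1+b_j^{-2}).$$
By Jensen's inequality,
$$\sum_{k>j}\frac{a_k^2b_j^2}{L_{kj}}\le\sum_jb_j^2\ln(1+b_j^{-2})\le\ln(1+T).$$
Cauchy–Schwarz now yields $S^2\le2n\ln(1+T)$. ∎

### B. Proof of Theorem 2

Put $\nu=n+m$. We reduce (10) to a problem in $\lambda$, derive its optimality condition, and then bound the impulse responses.

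**1) Reduction.** For positive $\lambda$, the stage cost is positive definite. By standard LQR theory, the Riccati equation has a stabilizing solution $P(\lambda)$ that depends smoothly on $\lambda$. Let $\Theta(\lambda)$, $K$, and $R$ be the associated matrices in (4).

The matrix $P(\lambda)$ is feasible in (10). For any feasible $P$, summing the matrix inequality along the LQR trajectory gives $P\preceq P(\lambda)$. Thus (10) maximizes the continuous function $F(\lambda)=\log\det\Theta(\lambda)$ over a compact set. Fix a maximizer $\lambda$.

**2) Optimality condition.** Let $\mathsf A=(I,K)[A,B]$ and $\mathsf B=(0,R^{-1/2})$. Then $\mathsf A$ is Schur stable, and undisturbed trajectories satisfy $y_t=\mathsf Ay_{t-1}+\mathsf B\eta_t$ with $\eta_t=\xi(y_t)$. Define
$$O_i=\sum_{t\ge0}(\mathsf A^t)^\top c_ic_i^\top\mathsf A^t.$$
The number $y^\top\Theta(\lambda')y$ is the least $\lambda'$-weighted cost of an undisturbed trajectory starting at $y$. Hence $\Theta(\lambda')\preceq\sum_i\lambda_i'O_i$ for all positive $\lambda'$, with equality at $\lambda'=\lambda$. It follows that $\partial\Theta/\partial\lambda_i=O_i$, and therefore
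$$F_i:=\frac{\partial F}{\partial\lambda_i}=\operatorname{tr}(\Theta^{-1}O_i)\ge0,\qquad\sum_i\lambda_iF_i=\nu.$$
The point $\lambda'=e_i/2+\mathbf 1/(2p)$ is feasible. First-order optimality gives $\sum_l\lambda_l'F_l\le\nu$, so $F_i\le2\nu$.

**3) Impulse responses.** For an undisturbed trajectory with zero initial state, (4) gives
$$y_t^\top\Theta y_t\le y_{t-1}^\top\Theta y_{t-1}+\|\eta_t\|_2^2\le\sum_{j\le t}\|\eta_j\|_2^2,$$
with $y_{-1}=0$. So $\Theta^{1/2}[\mathsf B,\mathsf A\mathsf B,\dots]$ is a contraction with $\nu$ rows. Put
$$o_t=\|c_i^\top\mathsf A^t\Theta^{-1/2}\|_2,\qquad w_t=\|\Theta^{1/2}\mathsf A^t\mathsf B\|_F.$$
Then $\sum_to_t^2=F_i$ and $\sum_tw_t^2\le\nu$. Splitting even and odd powers of $\mathsf A$ in the middle, we obtain
$$\ell_i:=\sum_{t\ge0}\|c_i^\top\mathsf A^t\mathsf B\|_2\le\sum_{t\ge0}(o_t+o_{t+1})w_t\le2\sqrt{\nu F_i}.$$
Consequently, $\ell_i\le2\sqrt2\,\nu$. By Jensen's inequality, $\beta:=\sum_i\lambda_i\ell_i\le2\nu$.

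**4) Competitive ratio.** Identity (5) remains valid for $T=\infty$ when one trajectory is bounded and the other decays exponentially, because the terminal term tends to zero. Trajectories of finite peak usage are bounded, since $C$ has full column rank. The proof of Proposition 2 therefore applies with nearly optimal trajectories in place of minimizers. It gives $\beta_j=\beta$ and the bound $(1+\ell_i\beta)\,\mathrm{OPT}$ for row $i$ at every time. Since $\nu\ge2$, the competitive ratio is at most
$$1+4\sqrt2\,\nu^2\le6\nu^2.\qquad∎$$
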